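\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The sharp H\"older exponent for null controllability of one-dimensional stochastic fourth order parabolic equations and their semi-discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the clamped stochastic parabolic equation on an interval with principal part $\partial_x^2(\sigma(x)\partial_x^2)$, where $\sigma$ lies between two positive constants, and its finite difference semi-discretization on uniform meshes. One control acts in the drift on an open set, and a second acts in the diffusion on the whole interval. We show that the critical H\"older exponent of $\sigma$ is $1/4$. If $\sigma\in C^{1/4}$, then for all bounded adapted potentials the equation and, on fine meshes, the scheme can be steered exactly to zero, at a cost independent of the mesh size. The same holds for measurable $\sigma$ if the drift potential depends only on $x$. On the other hand, for each control region that is not dense, we construct a coefficient $\sigma\in\bigcap_{\alpha<1/4}C^\alpha$ and a smooth real time-periodic potential for which the equation is not null controllable in any time and the scheme is not $\phi$-null controllable. The obstruction is a nonzero smooth solution with compact support in space. The positive result for $C^{1/4}$ rests on a Carleman estimate for coefficients of that class.
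\end{abstract}

\noindent{\bf Mathematics Subject Classification}. Primary 93B05; Secondary 93B07, 35B60, 60H15.

\medskip
\noindent{\bf Key Words}. Stochastic fourth order parabolic equation, semi-discretization, null controllability, H\"older coefficient, Carleman estimate, unique continuation.

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. For a Hilbert space $X$, the progressively measurable elements of $L^2((0,T)\times\Omega;X)$ form the space $L^2_{\mathbb F}(0,T;X)$.

The space domain is $G=(0,1)$ and the control region is a nonempty open set $G_0\subset G$. Let $\sigma$ be a Borel function on $[0,1]$ with $\sigma_0^{-1}\le\sigma\le\sigma_0$ everywhere, for some $\sigma_0\ge1$. We consider
\begin{equation}\label{eq:cont}
\begin{cases}
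dy+\partial_x^2(\sigma\partial_x^2y)\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW(t)&\text{in }(0,T)\times G,\\
y=\partial_xy=0&\text{on }(0,T)\times\partial G,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
The controls are $u$ and $v$. The potentials $a_1,a_2$ are real progressively measurable random fields with $|a_1|+|a_2|\le\cH$ for a constant $\cH$. The system is null controllable if each $y_0\in L^2(G)$ can be driven to $y(T)=0$ almost surely by square integrable adapted controls.

For constant $\sigma$, null controllability follows from Carleman estimates; see \cite{CM,Zh} for deterministic equations and \cite{LW22} for stochastic ones. The estimates for variable $\sigma$ that we know of, such as the one in \cite{BCCM}, differentiate $\sigma$. Much less regularity is needed for the one-dimensional heat equation. A Carleman estimate holds for coefficients of bounded variation \cite{LR}, and Alessandrini and Escauriaza \cite{AE} proved null controllability for measurable time-independent coefficients. We ask how much regularity of $\sigma$ the fourth order equation requires.

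The same question arises for finite differences. Let $h=1/(N+1)$, $x_i=ih$ and $\mathcal M=\{x_1,\dots,x_N\}$. Functions on $\mathcal M$ are extended by zero to all other nodes, which encodes the clamped conditions. Put
\[
(D_h^2y)_i=h^{-2}(y_{i+1}-2y_i+y_{i-1}),\qquad A_hy=D_h^2(\sigma D_h^2y)\quad\text{on }\mathcal M .
\]
Let $H_h$ be the space of functions on $\mathcal M$ with $\|y\|^2=h\sum_i|y_i|^2$. To treat both problems together, we also allow $h=0$. Then $H_0=L^2(G)$ and $A_0y=(\sigma y'')''$, with domain $\{y\in H_0^2(G):\sigma y''\in H^2(G)\}$. Every $A_h$ is self-adjoint and nonnegative. We write $\|y\|_{G_0}=\|\chi_{G_0}y\|$. The system
\begin{equation}\label{eq:sys}
dy+A_hy\,dt=(a_1y+\chi_{G_0}u)\,dt+(a_2y+v)\,dW(t),\qquad y(0)=y_0\in H_h,
\end{equation}
is \eqref{eq:cont} for $h=0$ and its semi-discretization for $h>0$. We refer to \cite{LZ} for the well-posedness of \eqref{eq:sys} and of its adjoint.

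Discrete Carleman estimates usually give only $\phi$-null controllability \cite{BLR}. This means that controls of norm at most $C\|y_0\|$ achieve $\E\|y(T)\|^2\le\phi(h)\|y_0\|^2$, where $C$ is independent of $h$ and $\phi(h)\to0$ as $h\to0$. For $\sigma\equiv1$ this was proved by Cerpa, Lecaros, Nguyen and P\'erez \cite{CLNP} in the deterministic case and by Wang and Zhao \cite{WZ} for \eqref{eq:sys}. A fully discrete deterministic version is in \cite{BHPS}. For second order schemes, exact null controllability at a cost independent of $h$ was obtained in \cite{ABM} for autonomous equations, and by L\"u and Wang \cite{LW26} for stochastic equations with time-dependent potentials.

Our first result holds under either of two assumptions:
\begin{itemize}
\item[(H1)] $\sigma\in C^{1/4}([0,1])$;
\item[(H2)] $a_1$ depends only on $x$ (and $\sigma$ need not be continuous).
\end{itemize}

\begin{theorem}\label{thm:con}
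Assume {\rm(H1)} or {\rm(H2)}. There are $h_0,C_{obs}>0$, depending only on $T$, $G_0$, $\cH$, $\sigma_0$ and, under {\rm(H1)}, on $|\sigma|_{C^{1/4}}$, with the following property. For $h=0$ and for every mesh size $h\le h_0$, each $y_0\in H_h$ admits controls $u,v\in L^2_{\mathbb F}(0,T;H_h)$ such that the solution of \eqref{eq:sys} satisfies
\[
y(T)=0\quad\mathbb P\text{-a.s.},\qquad \E\int_0^T(\|u\|^2+\|v\|^2)\,dt\le C_{obs}\|y_0\|^2 .
\]
\end{theorem}

Our second result shows that unique continuation can fail just below $C^{1/4}$.

\begin{theorem}\label{thm:ex}
Let $I\subset G$ be a nonempty open interval. There is a function $\sigma:[0,1]\to[1/2,2]$, equal to $1$ outside $I$ and smooth except at two points, with
\begin{equation}\label{eq:mod}
|\sigma(x)-\sigma(x')|\le C|x-x'|^{1/4}\log\frac{2}{|x-x'|}\qquad(x\ne x'),
\end{equation}
for which the following holds. There are real functions $a,z\in C^\infty(\R\times[0,1])$, $2\pi$-periodic in $t$ and vanishing for $x$ outside a compact subset of $I$, such that $\sigma\partial_x^2z\in C^\infty(\R\times[0,1])$,
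\begin{equation}\label{eq:ex}
\partial_tz+\partial_x^2(\sigma\partial_x^2z)=az,
\end{equation}
and $z(t,\cdot)\not\equiv0$ for every $t\in\R$.
\end{theorem}

\begin{corollary}\label{cor:neg}
Suppose that $G_0$ is not dense in $G$, and apply Theorem \ref{thm:ex} with $I\cap G_0=\emptyset$. Take $a_1(t,x)=a(-t,x)$, $y_0=z(0,\cdot)$ and any bounded $a_2$. There is $c_0>0$ such that, for every $T>0$, for $h=0$ and all small mesh sizes $h$, and for all controls,
\[
\big(\E\|y(T)\|^2\big)^{1/2}\ge c_0-Ch^2\Big(1+\E\int_0^T(\|u\|^2+\|v\|^2)\,dt\Big)^{1/2},
\]
where $C$ is independent of $h,u,v$. Hence \eqref{eq:cont} is not null controllable in any time, and its semi-discretization is not $\phi$-null controllable for any $\phi$ tending to zero.
\end{corollary}

Thus, for $0<\alpha\le1$ and a control region that is not dense, \emph{system \eqref{eq:cont} is null controllable for all positive $\sigma\in C^\alpha([0,1])$ and all bounded potentials if and only if $\alpha\ge1/4$.} The same threshold governs the uniform null controllability and the $\phi$-null controllability of the scheme. By case (H2), the equation with the coefficient of Theorem \ref{thm:ex} is null controllable when $a_1=0$. A smooth real potential destroys this property.

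\begin{remark}
The case $\sigma\equiv1$ of Theorem \ref{thm:con} and of Theorem \ref{thm:obs} below answers the questions in \cite[Remarks 1.1 and 1.4]{WZ}. Unlike \cite{WZ}, we do not track the dependence of $C_{obs}$ on $T$ and $\cH$.
\end{remark}

\begin{remark}
As in \cite{TZ,WZ}, the control $v$ acts on all of $G$. For the stochastic heat equation it cannot be omitted in general \cite{HL}. The threshold itself is not caused by the noise: Proposition \ref{prop:det} and Theorem \ref{thm:ex} give the same threshold for the deterministic equation with the single control $u$.
\end{remark}

\begin{remark}
Here is an informal explanation of the exponent. At time frequency $k^4$, the equation has two modes that decay in $x$, whereas the heat equation has one. An oscillation of $\sigma$ with wavelength of order $1/k$ and amplitude $k^{-\alpha}$ can move their decay rates in opposite directions, by an amount of order $k^{1-2\alpha}$. The convexity of a Carleman weight absorbs a perturbation of order $k^{1/2}$. When $\alpha<1/4$, alternating between the two kinds of modes drives the decay rate to infinity within a finite distance.

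Passing from one mode to another is the classical method of Pli\'s \cite{Pl}; see also \cite{Me}. Oscillating coefficients give counterexamples for hyperbolic equations \cite{CDS,CJS,CZ}, where they act by resonance and the critical H\"older exponent is $1$. The effect used here is quadratic in the amplitude.
\end{remark}

Theorem \ref{thm:con} is dual to an estimate for the backward equation
\begin{equation}\label{eq:adj}
dz-A_hz\,dt=-(a_1z+a_2Z)\,dt+Z\,dW(t),\qquad z(T)=z_T\in L^2(\Omega,\mathcal F_T;H_h).
\end{equation}

\begin{theorem}\label{thm:obs}
Under {\rm(H1)} or {\rm(H2)}, there are $h_0,C_{obs}>0$, with the dependence stated in Theorem \ref{thm:con}, such that for $0\le h\le h_0$ every solution of \eqref{eq:adj} satisfies
\[
\|z(0)\|^2\le C_{obs}\,\E\int_0^T\big(\|z\|_{G_0}^2+\|Z\|^2\big)\,dt .
\]
\end{theorem}

The weight of our Carleman estimate depends on $\sigma$ and on the mesh. Fix $x^*$ and $d>0$ with $[x^*-2d,x^*+2d]\subset G_0$. Set $q_0=1/\sigma$. For $h>0$ set $q_h(x)=1/\sigma(x_i)$, where $x_i$ is the largest node in $[0,x]$ if $x\le x^*$, and the smallest node in $[x,1]$ if $x>x^*$. For $\mu\ge1$ define
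\[
\varphi(x)=\begin{cases}
\exp\big(\mu\int_0^xq_h^{1/4}\big)-\exp\big(\mu\int_0^{x^*}q_h^{1/4}\big),&0\le x\le x^*,\\[1mm]
\exp\big(\mu\int_x^1q_h^{1/4}\big)-\exp\big(\mu\int_{x^*}^1q_h^{1/4}\big),&x^*\le x\le1 .
\end{cases}
\]
This function is nonpositive, and it is bounded and Lipschitz uniformly in $h$.

\begin{theorem}\label{thm:car}
Assume {\rm(H1)}. There are positive constants $\mu,s_0,\varepsilon_0,C$, depending only on $G_0$, $\sigma_0$ and $|\sigma|_{C^{1/4}}$, such that
\[
s^7\int_\R\|e^{s\varphi}w\|^2dt\le C\int_\R\|e^{s\varphi}(\partial_t+A_h)w\|^2dt+Cs^7\int_\R\|e^{s\varphi}w\|_{G_0}^2dt
\]
whenever $s\ge s_0$, $0\le hs^{3/2}\le\varepsilon_0$ and $w\in H^1(\R;H_h)\cap L^2(\R;D(A_h))$.
\end{theorem}

Section \ref{sec:pre} contains estimates for ordinary differential systems. Theorems \ref{thm:car}, \ref{thm:obs} and \ref{thm:con} are proved in Sections \ref{sec:car}, \ref{sec:obs} and \ref{sec:con}. Section \ref{sec:ex} proves Theorem \ref{thm:ex} and Corollary \ref{cor:neg}. Constants denoted by $C$ never depend on $h$, $s$ or the frequency. In Sections \ref{sec:pre} and \ref{sec:car} they do not depend on $T$ or $\cH$ either.

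\section{Some preliminary results}\label{sec:pre}

Let $q$ be measurable with $\sigma_0^{-1}\le q\le\sigma_0$, and let $k\ge1$ and $0\le\lambda\le1$. For $V=(V_1,\dots,V_4)^\top$ put
\[
M(q,\lambda)=\begin{pmatrix}0&1&0&0\\0&0&q&0\\0&0&0&1\\-\ii\lambda&0&0&0\end{pmatrix},\qquad \cL V=V'-kM(q,\lambda)V .
\]
If
\begin{equation}\label{eq:V}
V=\big(\psi,\ k^{-1}\psi',\ k^{-2}q^{-1}\psi'',\ k^{-3}(q^{-1}\psi'')'\big)^\top,
\end{equation}
then the first three components of $\cL V$ vanish, and the fourth is $k^{-3}\big((q^{-1}\psi'')''+\ii\lambda k^4\psi\big)$.

The eigenvalues of $M(1,1)$ are the roots of $\omega^4=-\ii$, namely
\[
\omega_1=e^{-\ii\pi/8},\qquad\omega_2=e^{3\ii\pi/8},\qquad\omega_3=-\omega_1,\qquad\omega_4=-\omega_2 .
\]
They satisfy
\begin{equation}\label{eq:gap}
|\Re\omega_j|\ge3/8,\qquad|\Re(\omega_j-\omega_l)|\ge1/2\quad(j\ne l).
\end{equation}
Let $R$ be the matrix whose columns are the eigenvectors $r_j=(1,\omega_j,\omega_j^2,\omega_j^3)^\top$. Then $(R^{-1})_{jl}=\frac14\omega_j^{1-l}$. Consequently, for the elementary matrix $E_{23}$ and any diagonal matrix $\Delta$,
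\begin{equation}\label{eq:R}
(R^{-1}E_{23}R)_{jl}=\tfrac14\omega_j^{-1}\omega_l^2,\qquad(R^{-1}\Delta R)_{jj}=\tfrac14\operatorname{tr}\Delta .
\end{equation}

\begin{lemma}\label{lem:loc}
If $J$ is an interval with $1\le k|J|\le2$ and $V\in H^1(J;\mathbb C^4)$, then
\[
\int_J|V|^2\le C(\sigma_0)\int_J\big(|V_1|^2+k^{-2}|\cL V|^2\big).
\]
\end{lemma}

\begin{proof}
By scaling, take $k=1$ and let $0$ be the left endpoint of $J$. By Duhamel's formula it suffices to prove $|V(0)|\le C|V_1|_{L^2(0,1)}$ when $\cL V=0$.

If this fails, there are solutions $V^n$, for coefficients $(q^n,\lambda^n)$, with $|V^n(0)|=1$ and $V^n_1\to0$ in $L^2(0,1)$. Along a subsequence, $V^n\to V$ uniformly, $q^n\to q$ weakly-$*$ and $\lambda^n\to\lambda$. Then $V'=M(q,\lambda)V$, $q\ge\sigma_0^{-1}$ and $V_1=0$. The first three equations give $V=0$, which contradicts $|V(0)|=1$.
\end{proof}

The next lemma is the only place where H\"older continuity is needed. Smoothing the coefficient at a scale set by the frequency comes from \cite{CDS}. That off-diagonal terms act only at second order, when the real parts of the eigenvalues are separated, is the principle behind \cite{HW}.

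\begin{lemma}\label{lem:ode}
Let $s>0$ and $\varrho(x)=\exp(\mu\int_0^xq^{1/4})$. Let $V\in H^1((0,x^*);\mathbb C^4)$ satisfy $V_1(0)=V_2(0)=0$ and $V(x^*)=0$. Then
\begin{equation}\label{eq:ode}
k\int_0^{x^*}e^{2s\varrho}|V|^2\le C\int_0^{x^*}e^{2s\varrho}|\cL V|^2
\end{equation}
in each of the following cases.
\begin{itemize}
\item[\rm(i)] $\mu\ge1$ and $k\le\epsilon s$, where $\epsilon=1/(2\sigma_0^2)$.
\item[\rm(ii)] $\lambda=1$, $|q(x)-q(x')|\le C_0k^{-1/4}$ whenever $|x-x'|\le1/k$, $\mu=\mu_0$ and $k\ge\max\{64\mu_0,1/x^*\}$. Here $\mu_0\ge1$ and $C$ depend only on $\sigma_0$ and $C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $U=e^{s\varrho}V$ and $F=e^{s\varrho}\cL V$. Since $\varrho'\ge\sigma_0^{-1/4}$ and $|M|\le\sigma_0$, we have $(|U|^2)'\ge2k|U|^2-2|F||U|$. Integrating and using $U(x^*)=0$, we get $k^2\int|U|^2\le\int|F|^2$.

(ii) \emph{Step 1. Diagonalization.} Let $c=q^{1/4}$. Let $\tilde c$ be its piecewise linear interpolant on a uniform partition of $[0,x^*]$ with step between $1/(2k)$ and $1/k$. Then $|\tilde c-c|\le Ck^{-1/4}$ and $|\tilde c'|\le Ck^{3/4}$. For
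\[
\Delta=\operatorname{diag}(\tilde c^{1/2},\tilde c^{3/2},\tilde c^{-3/2},\tilde c^{-1/2})
\]
we have
\[
\Delta^{-1}M(q,1)\Delta=\tilde c\,M(1,1)+(c^4\tilde c^{-3}-\tilde c)E_{23},\qquad\operatorname{tr}(\Delta^{-1}\Delta')=0 .
\]
Moreover, $\tilde c+\frac14(c^4\tilde c^{-3}-\tilde c)=c+O(|c-\tilde c|^2)$. By \eqref{eq:R}, the function $U=e^{s\varrho}R^{-1}\Delta^{-1}V$ therefore solves
\[
U_j'=c\,(s\mu\varrho+k\omega_j)U_j+\sum_lB_{jl}U_l+F_j,
\]
where
\begin{equation}\label{eq:B}
|B_{jj}|\le Ck^{1/2},\qquad|B_{jl}|\le Ck^{3/4},\qquad|F|\le Ce^{s\varrho}|\cL V| .
\end{equation}
These constants do not depend on $\mu$.

\emph{Step 2. A multiplier.} At $x=0$ we have $\sum_jU_j=\sum_j\omega_jU_j=0$. Hence $|U_3|^2+|U_4|^2\le m_*(|U_1|^2+|U_2|^2)$ there, with an absolute constant $m_*\ge1$. Put
\[
L=(\mu k)^{1/2}\le k/8,\qquad p_j=s\mu\varrho+k\Re\omega_j,\qquad P_j=\max\{|p_j|,L\},
\]
and
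\[
m_1=m_2=m_*,\qquad m_j=\max\{-1,\min\{1,p_j/L\}\}\quad(j=3,4).
\]
We claim that
\begin{equation}\label{eq:mult}
m_j'+2c\,m_jp_j\ge cP_j/4\quad\text{a.e.}
\end{equation}
For $j=1,2$ this follows from $p_j\ge3k/8\ge L$. For $j=3,4$ it is clear where $|p_j|\ge L$. Where $|p_j|<L$, \eqref{eq:gap} gives $s\mu\varrho\ge k/4$, so $m_j'=s\mu^2c\varrho/L\ge cL/4$, while $m_jp_j\ge0$. This proves \eqref{eq:mult}.

For $j\ne l$ we have $|p_j-p_l|\ge k/2$, and hence $P_jP_l\ge Lk/4=\mu^{1/2}k^{3/2}/4$. Together with $P_j\ge L$ and \eqref{eq:B}, this gives
\[
|B_{jl}|\le C\mu^{-1/4}(P_jP_l)^{1/2}\qquad\text{for all }j,l .
\]
Let $\mathcal E=\sum_jm_j|U_j|^2$. If $\mu=\mu_0$ is large enough, then
\[
\mathcal E'\ge\Big(\frac c4-C\mu^{-1/4}\Big)\sum_jP_j|U_j|^2-C|F||U|\ge\frac{cL}8|U|^2-C|F||U| .
\]
Since $\mathcal E(0)\ge0$ and $\mathcal E(x^*)=0$, integration yields $L^2\int|U|^2\le C\int|F|^2$. This implies \eqref{eq:ode}.
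\end{proof}

For $h>0$ we also need a crude estimate that has no remainder.

\begin{lemma}\label{lem:crude}
Let $h>0$, and suppose that $G_0$ contains four consecutive nodes. If $|a(t,x)|\le h^{-4}$ and $z'+A_hz=az$ on $(0,h^4)$, then
\[
\|z(h^4)\|^2\le e^{C(\sigma_0)/h^2}\int_0^{h^4}\|z\|_{G_0}^2\,dt .
\]
\end{lemma}

\begin{proof}
Rescale time to $(0,1)$. The potential is then bounded by $1$. The matrix $h^4A_h$ is pentadiagonal, its entries are bounded, and its $(i,i\pm2)$ entries are $\sigma(x_{i\pm1})\ge\sigma_0^{-1}$.

Let $\mathcal M_0\subset G_0$ consist of four consecutive nodes. Let $\mathcal M_j$ be the set of nodes of $\mathcal M$ within distance $2jh$ of $\mathcal M_0$, and let $\Pi_j$ be multiplication by $\chi_{\mathcal M_j}$. The equation gives $\|\Pi_jz'\|\le C\|\Pi_{j+1}z\|$. Conversely, the equations at the last two nodes on either side of $\mathcal M_j$ can be solved successively for the values at the next two nodes. Thus
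\[
\Pi_{j+1}z=L_j\Pi_jz'+K_j(t)\Pi_jz,
\]
where the matrices $L_j$ and $K_j(t)$ have norm at most $C$, and $L_j$ does not depend on $t$.

Put $\eta(t)=t(1-t)$ and $b_j=(\int_0^1\eta^{2j}\|\Pi_jz\|^2dt)^{1/2}$. Pair the last identity with $\eta^{2j+2}\Pi_{j+1}z$ and integrate by parts in $t$. This gives
\[
b_{j+1}^2\le Cb_j\big(b_{j+2}+(j+1)b_{j+1}\big),
\]
where we may take $C\ge1$. Since $\Pi_N$ is the identity, $b_{N+1}\le b_N$. Downward induction gives $b_{j+1}\le N(2C)^{N-j}b_j$ for $0\le j\le N$. Hence $b_N\le e^{CN^2}b_0$.

Finally, $A_h\ge0$ implies $\|z(1)\|\le e\|z(t)\|$ on $(0,1)$, so $\|z(1)\|\le e^{CN}b_N$. Undoing the rescaling costs a factor $h^{-4}$, which is absorbed in $e^{C/h^2}$.
\end{proof}

\section{Proof of the Carleman estimate}\label{sec:car}

By Plancherel's theorem in $t$, Theorem \ref{thm:car} follows from part (b) of the next proposition. Part (a) will be used under (H2).

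\begin{proposition}\label{prop:res}
In each of the two cases below there are $\mu,s_0,\varepsilon_0,C$ such that, for $s\ge s_0$, $0\le hs^{3/2}\le\varepsilon_0$ and all complex-valued $\psi\in D(A_h)$,
\begin{equation}\label{eq:res}
s^7\|e^{s\varphi}\psi\|^2\le C\|e^{s\varphi}(A_h+\ii\xi)\psi\|^2+Cs^7\|e^{s\varphi}\psi\|_{G_0}^2 .
\end{equation}
\begin{itemize}
\item[\rm(a)] $\xi\in\R$ and $|\xi|\le(\epsilon s)^4$. The constants depend only on $G_0$ and $\sigma_0$.
\item[\rm(b)] {\rm(H1)} holds and $\xi\in\R$ is arbitrary. The constants also depend on $|\sigma|_{C^{1/4}}$.
\end{itemize}
\end{proposition}

\begin{proof}
By complex conjugation we may assume $\xi\ge0$. Put $f=(A_h+\ii\xi)\psi$. In case (a) take $\mu=1$. In case (b),
\[
|q_h(x)-q_h(x')|\le C(|x-x'|+h)^{1/4}\quad\text{on }[0,x^*],
\]
and likewise on $(x^*,1]$. So the oscillation condition of Lemma \ref{lem:ode}(ii) holds with a fixed $C_0$ whenever $kh\le1$, and we take $\mu=\mu_0$. We may assume $sh\le1$ and $h\le d/4$.

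\emph{Step 1. High frequencies.} Extend $\varphi$ to $\R$ by constants and mollify it at scale $1/s$. Call the result $\tilde\varphi$, and put $\rho=e^{s\tilde\varphi}$ and $g=\rho\psi$. Then $\rho$ is comparable to $e^{s\varphi}$, and $|(\rho^{\pm1})^{(j)}|\le Cs^j\rho^{\pm1}$ for $j=1,2$.

If $h=0$, let $D=\partial_x$ and $D^2=\partial_x^2$. If $h>0$, let $D$ be the forward difference quotient, let $D^2$ stand for $D_h^2$, and in this step sum over $x_0,\dots,x_{N+1}$. In both cases the functions $r_\pm=\rho^{\mp1}D^2(\rho^{\pm1}g)-D^2g$ satisfy
\[
\|r_\pm\|\le C(s\|Dg\|+s^2\|g\|),
\]
and $\|Dg\|^2\le\|g\|\,\|D^2g\|$. It follows that
\[
\langle\rho f,g\rangle=\ii\xi\|g\|^2+\langle\sigma(D^2g+r_-),D^2g+r_+\rangle=\ii\xi\|g\|^2+\langle\sigma D^2g,D^2g\rangle+r,
\]
with $|r|\le\frac12\langle\sigma D^2g,D^2g\rangle+Cs^4\|g\|^2$. Adding the real and imaginary parts gives $(\xi-Cs^4)\|g\|\le2\|\rho f\|$. Hence there is a constant $K\ge1$ such that \eqref{eq:res} holds for $\xi\ge(Ks)^4$.

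\emph{Step 2. An estimate for the first order system.} From now on $\xi\le(Ks)^4$ and $\varepsilon_0\le1/K$. Put
\[
k=\max\{\xi^{1/4},\epsilon s\},\qquad\lambda=\xi/k^4,\qquad q=q_h .
\]
Then $\epsilon s\le k\le Ks$ and $kh\le1$. Either $k=\epsilon s$, or we are in case (b) and $\lambda=1$. So Lemma \ref{lem:ode} applies when $s_0$ is large.

Let $V\in H^1((0,x^*);\mathbb C^4)$ with $V_1(0)=V_2(0)=0$. Apply that lemma to $\zeta V$, where $\zeta$ is a fixed smooth function with $\zeta=1$ on $[0,x^*-d]$ and $\zeta(x^*)=0$. Since $\varrho-\varphi$ is constant on $[0,x^*]$,
\[
s\int_0^{x^*}e^{2s\varphi}|V|^2\le C\int_0^{x^*}e^{2s\varphi}|\cL V|^2+Cs\int_{x^*-d}^{x^*}e^{2s\varphi}|V|^2 .
\]
Divide $[x^*-d,x^*]$ into intervals $J$ with $1\le k|J|\le2$. On each of them the weight varies by a bounded factor. Lemma \ref{lem:loc} then gives
\begin{equation}\label{eq:half}
s\int_0^{x^*}e^{2s\varphi}|V|^2\le C\int_0^{x^*}e^{2s\varphi}|\cL V|^2+Cs\int_{x^*-d}^{x^*}e^{2s\varphi}|V_1|^2 .
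\end{equation}

\emph{Step 3. The choice of $V$.} If $h=0$, define $V$ by \eqref{eq:V}, so that $|\cL V|=k^{-3}|f|$.

If $h>0$, put $m_i=\sigma(x_i)(D_h^2\psi)_i$. Let $V$ be the piecewise linear function with
\[
V(x_i)=\Big(\psi_{i-1},\ \frac{\psi_i-\psi_{i-1}}{kh},\ \frac{m_i}{k^2},\ \frac{m_{i+1}-m_i}{k^3h}\Big)^\top,\qquad0\le i\le N .
\]
Then $V_1(0)=V_2(0)=0$. On $(x_i,x_{i+1})\cap(0,x^*)$,
\[
V'=\big(kV_2(x_i),\ kqV_3(x_i),\ kV_4(x_i),\ k^{-3}f_{i+1}-\ii k\lambda\psi_{i+1}\big)^\top .
\]
Also $\psi_{i+1}=V_1(x_i)+2khV_2(x_i)+k^2h^2qV_3(x_i)$ and $|V(x)-V(x_i)|\le h|V'|$. Therefore
\[
|\cL V|\le Ck^2h|V(x_i)|+Ck^{-3}|f_{i+1}| .
\]
On a mesh cell the weight varies by a bounded factor, and the $L^2$ norm of an affine function is comparable to $h^{1/2}$ times its largest endpoint value in modulus. Every node in $[0,x^*]$ is an endpoint of a cell contained in $[0,x^*]$. Thus, for $h>0$ as well as $h=0$,
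\[
\int_0^{x^*}e^{2s\varphi}|\cL V|^2\le Cs^4h^2\int_0^{x^*}e^{2s\varphi}|V|^2+Cs^{-6}\|e^{s\varphi}f\|^2 .
\]
Since $s^4h^2\le\varepsilon_0^2s$, the first term on the right is absorbed in \eqref{eq:half} when $\varepsilon_0$ is small. We obtain
\[
s^7\|\chi_{(0,x^*-d]}e^{s\varphi}\psi\|^2\le C\|e^{s\varphi}f\|^2+Cs^7\|e^{s\varphi}\psi\|_{G_0}^2 .
\]
The reflection $x\mapsto1-x$ gives the same bound on $[x^*+d,1)$. The remaining interval lies in $G_0$, so \eqref{eq:res} follows.
\end{proof}

\section{Proof of the observability inequality}\label{sec:obs}

We begin with the deterministic equation. The telescoping argument is that of Miller \cite{Mi}. Two further ideas were used by L\"u and Wang \cite{LW26} for second order schemes: removing an exponentially small remainder by a short-time estimate, and passing to the stochastic equation sample by sample with the help of the $A_h^{1/2}$ energy.

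\begin{proposition}\label{prop:det}
Let $a(t,x)$ be real and measurable, with $|a|\le\cH$. Assume {\rm(H1)}, or assume that $a$ does not depend on $t$. There are $h_0,C>0$, with the dependence stated in Theorem \ref{thm:con}, such that for $0\le h\le h_0$ every solution of $z'+A_hz=az$ with $z(0)\in H_h$ satisfies
\[
\|z(T)\|^2\le C\int_0^T\|z\|_{G_0}^2\,dt .
\]
\end{proposition}

\begin{proof}
We use throughout that $\|z(t_2)\|\le e^{\cH(t_2-t_1)}\|z(t_1)\|$ for $t_1\le t_2$.

\emph{Step 1. An estimate with remainder.} We claim that there are $s_1,C_1$ such that
\begin{equation}\label{eq:step}
e^{-C_1s}\|z(t+\tau)\|^2\le\int_t^{t+\tau}\|z\|_{G_0}^2+e^{-s^{16/5}}\|z(t)\|^2,\qquad\tau=s^{-1/4},
\end{equation}
whenever $s\ge s_1$, $hs^{3/2}\le\varepsilon_0$ and $[t,t+\tau]\subset[0,T]$.

We may take $t=0$. Let $\gamma=\varepsilon_1s^{7/2}$, with $\varepsilon_1>0$ to be fixed, and let $\vartheta(t)=e^{-\gamma(t-\tau/2)^2/\tau}$. Choose $\zeta\in C_c^\infty((0,\tau);[0,1])$ with $\zeta=1$ on $[\tau/4,3\tau/4]$ and $|\zeta'|\le C/\tau$. By maximal regularity, $w=\zeta\vartheta z$ belongs to $H^1(\R;H_h)\cap L^2(\R;D(A_h))$. On $(0,\tau)$ it satisfies
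\begin{equation}\label{eq:Pw}
|(\partial_t+A_h)w|\le(\cH+\gamma)|w|+C\tau^{-1}e^{-\gamma\tau/16}|z| .
\end{equation}
For large $s$ we have $\gamma\le(\epsilon s)^4$. Proposition \ref{prop:res}, Plancherel's theorem and $\varphi\le0$ give
\begin{equation}\label{eq:carw}
\int\|e^{s\varphi}w\|^2dt\le Cs^{-7}\int\|e^{s\varphi}(\partial_t+A_h)w\|^2dt+C\int\|w\|_{G_0}^2dt+C\mathcal R .
\end{equation}
Here $\mathcal R=0$ under (H1), and otherwise $\mathcal R=\int_{|\xi|\ge\gamma}\|\hat w(\xi)\|^2d\xi$.

In the latter case $A_h-a$ is a fixed self-adjoint operator bounded below by $-\cH$. The spectral theorem and one integration by parts give
\[
\|\hat w(\xi)\|\le\frac{\|z(0)\|}{|\xi|}\ \sup_{\kappa\ge-\cH}\Big|\int_0^\tau(\zeta\vartheta)'(t)\,e^{-(\kappa+\ii\xi)t}dt\Big| .
\]
Outside $[\tau/4,3\tau/4]$ the integrand is at most $C\gamma e^{-\gamma\tau/16}$. On $[\tau/4,3\tau/4]$ it is the restriction of an entire function. Move this part of the path to the broken line
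\[
t=\tau/2+r_1-\ii\,r_2\operatorname{sgn}\xi,\qquad r_2\ge0,\quad|r_1|+r_2=\tau/4 .
\]
There, for $|\xi|\ge\gamma$,
\[
|\vartheta(t)e^{-\ii\xi t}|=e^{-\gamma(r_1^2-r_2^2)/\tau-|\xi|r_2}\le e^{-\gamma(r_1^2+r_2^2)/\tau}\le e^{-\gamma\tau/32},
\]
while $|\vartheta'|\le\gamma|\vartheta|$ and $|e^{-\kappa t}|\le e^{\cH}$. Hence $\mathcal R\le C\gamma e^{-\gamma\tau/16}\|z(0)\|^2$ in both cases.

Insert \eqref{eq:Pw} in \eqref{eq:carw}. Fix $\varepsilon_1$ small and then $s_1$ large, so that the term containing $\cH+\gamma$ is absorbed. This leaves
\[
\int\|e^{s\varphi}w\|^2dt\le C\int_0^\tau\|z\|_{G_0}^2dt+C\gamma e^{-\gamma\tau/16}\|z(0)\|^2 .
\]
We have $\zeta\vartheta\ge1/e$ on an interval of length $2(\tau/\gamma)^{1/2}$, so the left side is at least $e^{-Cs}\|z(\tau)\|^2$. Since $\gamma\tau=\varepsilon_1s^{13/4}$ and $13/4>16/5$, \eqref{eq:step} follows after enlarging $s_1$.

\emph{Step 2. Removal of the remainder.} Put $\bar s_j=2^j\bar s$. Choose $\bar s\ge s_1$ so large that
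\[
\sum_{j\ge0}\bar s_j^{-1/4}\le T/2,\qquad\bar s_j^{16/5}\ge C_1\bar s_{j+1}\quad(j\ge0).
\]
Let $t_0=T$ and $t_{j+1}=t_j-\bar s_j^{-1/4}$. Apply \eqref{eq:step} with $s=\bar s_j$ on $[t_{j+1},t_j]$, and sum over $0\le j\le n$. Provided that $h\bar s_n^{3/2}\le\varepsilon_0$, we get
\begin{equation}\label{eq:tel}
e^{-C_1\bar s}\|z(T)\|^2\le\int_0^T\|z\|_{G_0}^2dt+e^{-\bar s_n^{16/5}}\|z(t_{n+1})\|^2 .
\end{equation}
If $h=0$, let $n\to\infty$.

If $h>0$ is small, take the largest admissible $n$. Then $\bar s_n^{16/5}\ge C^{-1}h^{-32/15}$. By Lemma \ref{lem:crude} on $(t_{n+1}-h^4,t_{n+1})$, the last term of \eqref{eq:tel} is at most
\[
\exp\big(Ch^{-2}-C^{-1}h^{-32/15}\big)\int_0^T\|z\|_{G_0}^2dt .
\]
Because $32/15>2$, the exponential is at most $1$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Let $Y$ solve the forward equation $dY+A_hY\,dt=Z\,dW(t)$ with $Y(0)=0$. By It\^o's formula,
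\[
\E\|Y(t)\|^2+2\E\int_0^t\|A_h^{1/2}Y\|^2=\E\int_0^t\|Z\|^2 .
\]
So the random variable $\Xi=\int_0^T(\|A_h^{1/2}Y\|^2+\|Y\|^2+\|Z\|^2)\,dt$ satisfies $\E\,\Xi\le C\,\E\int_0^T\|Z\|^2dt$.

For almost every sample, $w=z-Y$ is a weak solution of
\[
w'-A_hw+a_1w=2A_hY-a_1Y-a_2Z .
\]
Fix such a sample. Write $w=w_1+w_2$, where $w_2$ solves this equation with $w_2(T)=0$, and $w_1$ solves the homogeneous equation. Since $|\langle A_hY,w_2\rangle|\le\|A_h^{1/2}Y\|\,\|A_h^{1/2}w_2\|$, the energy estimate gives $\sup_t\|w_2(t)\|^2\le C\Xi$.

Proposition \ref{prop:det} applies to $w_1(T-\cdot)$, with a constant independent of the sample. As $z(0)=w(0)$ and $w_1=z-Y-w_2$, we find
\[
\|z(0)\|^2\le C\int_0^T\|z\|_{G_0}^2dt+C\Xi\qquad\mathbb P\text{-a.s.}
\]
Taking expectations proves the theorem, since $z(0)$ is deterministic.
\end{proof}

\section{Proof of the controllability result}\label{sec:con}

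\begin{proof}[Proof of Theorem \ref{thm:con}]
As $z_T$ varies, the pairs $(\chi_{G_0}z,Z)$ form a subspace of $L^2_{\mathbb F}(0,T;H_h)^2$. By Theorem \ref{thm:obs}, the map $(\chi_{G_0}z,Z)\mapsto-\langle y_0,z(0)\rangle$ is a well-defined linear functional on this subspace, of norm at most $C_{obs}^{1/2}\|y_0\|$. By the Hahn--Banach and Riesz theorems it is represented by a pair $(u,v)$ with the same bound. For these controls, It\^o's formula gives
\[
\E\langle y(T),z_T\rangle=\langle y_0,z(0)\rangle+\E\int_0^T\big(\langle u,\chi_{G_0}z\rangle+\langle v,Z\rangle\big)dt=0
\]
for every $z_T$. Hence $y(T)=0$ almost surely.
\end{proof}

\section{Proof of the non-controllability result}\label{sec:ex}

We first compute the effect of an oscillating coefficient on one mode. For $\nu\ge1$ and $1\le j\le4$ put
\[
\Gamma_j(\nu)=-\frac{\ii\omega_j}{16}\sum_\pm\frac1{(\omega_j\pm\ii\nu)^4+\ii}.
\]
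The denominators do not vanish, by \eqref{eq:gap}. As $\nu\to\infty$ we have $\nu^4\Re\Gamma_j(\nu)\to\frac18\Im\omega_j$. Therefore
\begin{equation}\label{eq:sign}
\Re\Gamma_3(\nu)>0>\Re\Gamma_4(\nu)\qquad\text{for all large }\nu .
\end{equation}

\begin{lemma}\label{lem:mode}
Let $b\in C_c^\infty((1,2);\R)$. There is $\beta_0>0$ with the following property. Let $0<\beta\le\beta_0$, $\nu\ge1$, $k\ge1$ and $1\le k\ell\le\beta^{-3}$, and put
\[
q=1+p,\qquad p(x)=\beta\,b(x/\ell)\cos(\nu kx).
\]
For each $j$, the equation $(q^{-1}\psi'')''+\ii k^4\psi=0$ has a nowhere vanishing solution on $\R$ whose vector \eqref{eq:V} satisfies $V=\psi\,(r_j+O(\beta))$, and for which
\begin{equation}\label{eq:growth}
\log|\psi(x)|=kx\Re\omega_j+k\ell\beta^2\Re\Gamma_j(\nu)\int_{-\infty}^{x/\ell}b^2+O(1).
\end{equation}
The error terms are uniform on $\R$, with constants that depend only on $b$.
\end{lemma}

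\begin{proof}
By scaling, take $k=1$. Write $V=\sum_l\omega_l^{-2}Y_lr_l$. By \eqref{eq:R}, the system $V'=M(q,1)V$ becomes
\[
Y_l'=\omega_l\Big(Y_l+\frac p4\sum_mY_m\Big).
\]
We seek $Y_l=\eta_lY_j$ for $l\ne j$. With $\Sigma=1+\sum_{l\ne j}\eta_l$, the equations read
\begin{equation}\label{eq:ric}
\frac{Y_j'}{Y_j}=\omega_j+\frac{\omega_jp}4\Sigma,\qquad
\eta_l'-(\omega_l-\omega_j)\eta_l=\frac p4(\omega_l-\omega_j\eta_l)\Sigma .
\end{equation}
By \eqref{eq:gap}, the operator $\frac d{dx}-(\omega_l-\omega_j)$ has an inverse of norm at most $2$ on bounded continuous functions on $\R$. For small $\beta$, the contraction principle gives a solution of the second set of equations with $\eta_l=O(\beta)$. Define $Y_j$ by the first equation and $Y_j(0)=1$. Then $V=\omega_j^{-2}Y_j(r_j+O(\beta))$. It remains to prove \eqref{eq:growth} for $Y_j$.

The function
\[
\eta_l^0=\frac{\beta\,b(x/\ell)\,\omega_l}8\sum_\pm\frac{e^{\pm\ii\nu x}}{\omega_j\pm\ii\nu-\omega_l}
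\]
satisfies $(\eta_l^0)'-(\omega_l-\omega_j)\eta_l^0=p\omega_l/4+O(\beta/\ell)$. Hence $\eta_l=\eta_l^0+O(\beta^2+\beta/\ell)$. Substituting this in $\omega_jp\Sigma/4$ produces three kinds of terms.

The remainder is $O(\beta^3+\beta^2/\ell)$ and is supported in $(\ell,2\ell)$, so its primitive is $O(1)$. The oscillating terms are bounded constant multiples of $\beta b(x/\ell)e^{\pm\ii\nu x}$ and $\beta^2b^2(x/\ell)e^{\pm2\ii\nu x}$. Their primitives are $O(\beta)$, by integration by parts. The non-oscillating term is
\[
\beta^2b^2(x/\ell)\,\frac{\omega_j}{64}\sum_\pm\sum_{l\ne j}\frac{\omega_l}{\omega_j\pm\ii\nu-\omega_l}=\beta^2b^2(x/\ell)\,\Gamma_j(\nu).
\]
For this equality, note that the two terms with $l=j$ cancel, and that $\sum_l\omega_l/(\zeta-\omega_l)=-4\ii/(\zeta^4+\ii)$. Integrating the first equation in \eqref{eq:ric} now gives \eqref{eq:growth}.
\end{proof}

A real oscillating solution has zeros, so we cannot obtain the potential by simply dividing an error by the solution. The next lemma corrects the error on the zero set.

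\begin{lemma}\label{lem:real}
Let $J$ be an interval, and let $w\in C^\infty(\R\times J;\R)$ satisfy $|w|+|w_x|>0$. For $K\ge1$ put
\[
f=(\partial_t+\partial_x^4)w,\qquad g=-\frac f{24(w_x^4+Kw^4)},\qquad z=w+gw^4 .
\]
If $|gw^3|\le1/2$, then $z$ has the same zeros as $w$, and
\[
(\partial_t+\partial_x^4)z=az,\qquad a=\frac{Q-24Kgw^3}{1+gw^3}.
\]
Here $Q$ is a fixed linear combination of products of one derivative of $g$ and three derivatives of $w$, each of order between $0$ and $4$. Outside the support of $f$ we have $z=w$ and $a=0$.
\end{lemma}

\begin{proof}
Leibniz's rule gives $(\partial_t+\partial_x^4)(gw^4)=24gw_x^4+wQ$, with $Q$ as described. Since $f=-24g(w_x^4+Kw^4)$, we get $(\partial_t+\partial_x^4)z=w(Q-24Kgw^3)$. Finally, $z=w(1+gw^3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Translate the space variable so that $(-2\delta,2\delta)\subset I$. We construct $\sigma,a,z$ for $x\ge0$ and extend them evenly. Below, $n\ge n_0$ with $n_0$ large. The symbol $o(1)$ refers to $n\to\infty$, and the constants in Steps 1--3 do not depend on $n$.

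\emph{Step 1. The coefficient.} Put
\[
\kappa_n=n^2\log^4n,\qquad\ell_n=\frac1{n\log^2n},\qquad\beta_n=n^{-1/2},\qquad\Lambda_n=\log^2n .
\]
Then $\sum\ell_n<\infty$, $\kappa_n\ell_n\beta_n^3\to0$, and
\begin{equation}\label{eq:par}
\kappa_n\ell_n\beta_n^2=\Lambda_n,\qquad(\kappa_{n+m}-\kappa_n)\ell_n=(2m+o(1))\Lambda_n\quad(m=1,2).
\end{equation}
Let $X_{n_0}=\delta$ and $X_{n+1}=X_n+6\ell_n$. For large $n_0$ the limit $X_\infty$ is less than $2\delta$. On the $n$-th cell $[X_n,X_{n+1}]$ we use the coordinate $\theta=(x-X_n)/\ell_n\in[0,6]$.

Write $c_3=-\Re\omega_3=\cos\frac\pi8$ and $c_4=-\Re\omega_4=\sin\frac\pi8$. By \eqref{eq:sign}, we can fix $\nu_0\ge2/c_4$ with
\[
\Gamma_*=\frac{\Re\Gamma_3(\nu_0c_3)}{c_3}-\frac{\Re\Gamma_4(\nu_0c_4)}{c_4}>0 .
\]
Fix $b\in C_c^\infty((1,2);\R)$ with $\Gamma_*\int b^2=14$, and define
\[
p_n(x)=\beta_n\,b\Big(\frac{x-X_n}{\ell_n}\Big)\cos\big(\nu_0\kappa_n(x-X_n)\big),\qquad\sigma=\Big(1+\sum_{n\ge n_0}p_n\Big)^{-1}.
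\]
For large $n_0$ we have $1/2\le\sigma\le2$. Since $\beta_n\le\kappa_n^{-1/4}\log\kappa_n$, for $0<r=|x-x'|\le1$ we have
\[
|p_n(x)-p_n(x')|\le C\beta_n\min\{1,\kappa_nr\}\le Cr^{1/4}\log(2/r).
\]
The supports of the $p_n$ are disjoint, so \eqref{eq:mod} follows.

\emph{Step 2. The modes.} Choose $k_n,\tilde k_n>0$ whose fourth powers are integers and which satisfy
\[
c_4k_n=\kappa_n+O(1),\qquad c_3\tilde k_n=\kappa_{n+2}+O(1).
\]
We apply Lemma \ref{lem:mode} twice to $q=1+p_n$, with origin at $X_n$. First take $j=4$, $k=k_n$ and $\nu=\nu_0\kappa_n/k_n$, which tends to $\nu_0c_4$; call the solution $\psi_n$. Then take $j=3$, $k=\tilde k_n$ and $\nu=\nu_0\kappa_n/\tilde k_n$, which tends to $\nu_0c_3$; call the solution $\tilde\psi_n$. Let $S_n$ and $F_n$ be constant multiples of $e^{\ii k_n^4t}\psi_n(x)$ and $e^{\ii\tilde k_n^4t}\tilde\psi_n(x)$.

Put $\mathcal P=\partial_t+\partial_x^2\sigma\partial_x^2$. On the $n$-th cell, $\mathcal PS_n=\mathcal PF_n=0$. On the part $\theta\ge2$ of that cell we also have $\mathcal PS_{n+1}=0$. By differentiating the first order system, we see that each of these three modes $\Phi$ satisfies
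\begin{equation}\label{eq:der}
|\partial_t^l\partial_x^m\Phi|\le C_{l,m}\kappa_n^{4l+m}|\Phi| .
\end{equation}

The moduli of the modes do not depend on $t$. Fix the constant multiples successively by $|S_{n_0}(X_{n_0})|=1$ and, on the $n$-th cell,
\[
|F_n|=e^{-\Lambda_n}|S_n|\ \text{ at }\theta=0,\qquad|S_{n+1}|=|F_n|\ \text{ at }\theta=4 .
\]
Then \eqref{eq:growth} and \eqref{eq:par} give, uniformly in $\theta$,
\begin{align*}
\log|F_n/S_n|&=\Lambda_n\Big(-1-4\theta+\Gamma_*\int_0^\theta b^2+o(1)\Big),&&0\le\theta\le6,\\
\log|S_{n+1}/F_n|&=\Lambda_n\big(2(\theta-4)+o(1)\big),&&2\le\theta\le6 .
\end{align*}
Recall that $\Gamma_*\int b^2=14$. With $\delta_n=e^{-\Lambda_n/2}$, it follows that
\begin{equation}\label{eq:dom}
\begin{aligned}
|F_n|&\le\delta_n|S_n|&&\text{for }0\le\theta\le1,\\
|S_n|+|S_{n+1}|&\le\delta_n|F_n|&&\text{for }2\le\theta\le3,\\
|F_n|&\le\delta_n|S_{n+1}|&&\text{for }5\le\theta\le6 .
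\end{aligned}
\end{equation}
We call these three intervals the transition zones. In each of them $\sigma=1$. The numbers $\delta_n$ decay faster than every power of $n$.

The same formulas give $|S_{n+1}(X_{n+1})|=|S_n(X_n)|\exp(-6n\Lambda_n+O(\Lambda_n))$. They also show that the three modes are at most $e^{C\Lambda_n}|S_n(X_n)|$ on the $n$-th cell. In particular, they are $O(e^{-n})$ there.

\emph{Step 3. Gluing the modes.} Let $\zeta\in C^\infty(\R;[0,1])$ vanish on $(-\infty,1/3]$ and equal $1$ on $[2/3,\infty)$. On the $n$-th cell set
\[
w=\Re\Big[\big(1-\zeta(\theta-2)\big)S_n+\zeta(\theta)\big(1-\zeta(\theta-5)\big)F_n+\zeta(\theta-2)S_{n+1}\Big].
\]
This equals $\Re S_n$ near $X_n$ and $\Re S_{n+1}$ near $X_{n+1}$. So $w$ is smooth on $\R\times[\delta,X_\infty)$. The error $f=\mathcal Pw$ vanishes except in the middle thirds of the transition zones.

Fix a transition zone. Let $\Phi$ be the dominant mode in \eqref{eq:dom}, and let $k$ and $\omega$ be its parameter and root. By Lemma \ref{lem:mode}, \eqref{eq:der} and \eqref{eq:dom},
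\[
w=\Re\Phi+o(1)|\Phi|,\qquad k^{-1}w_x=\Re(\omega\Phi)+o(1)|\Phi| .
\]
Since $\omega$ is not real, $|w|+|w_x|\ge C^{-1}|\Phi|$. In this zone the cut-off factor of $\Phi$ equals $1$, so only the other modes contribute to $f$. Hence every derivative $\partial^m$ of order $m\ge0$ in $(t,x)$ satisfies
\[
|\partial^mw|\le C_mn^{C_m}|\Phi|,\qquad|\partial^mf|\le C_mn^{C_m}\delta_n|\Phi| .
\]
The function $g$ of Lemma \ref{lem:real}, with $K=1$, thus satisfies $|\partial^mg|\le C_mn^{C_m}\delta_n|\Phi|^{-3}$. In particular $|gw^3|\le1/2$ for large $n_0$. That lemma gives real functions $z$ and $a$ which solve \eqref{eq:ex} in the zone, with
\[
|\partial^ma|\le C_mn^{C_m}\delta_n,\qquad|\partial^mz|\le C_mn^{C_m}|\Phi| .
\]

Outside the transition zones put $z=w$ and $a=0$. The pieces join smoothly. The derivatives of $\sigma$ on the $n$-th cell grow at most polynomially in $n$. Therefore $a$, $z$, $\sigma z_{xx}$ and all their derivatives tend to zero as $x\uparrow X_\infty$, uniformly in $t$. Their extensions by zero to $x\ge X_\infty$ are smooth, and \eqref{eq:ex} holds for all $x\ge\delta$.

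\emph{Step 4. The centre.} Let $k=k_{n_0}$. On $[0,\delta]$ we have $\sigma=1$, and the even function $\psi^{\rm e}(x)=\cosh(k\omega_1x)$ solves $\psi''''+\ii k^4\psi=0$. On $[\delta/2,\delta]$, as $n_0\to\infty$,
\[
(\psi^{\rm e})'/\psi^{\rm e}=k(\omega_1+o(1)),\qquad\psi_{n_0}'/\psi_{n_0}=k(\omega_4+o(1)).
\]
Both $\omega_1$ and $\omega_4$ have negative imaginary part. Fix $n_0$ so large that the two logarithmic derivatives do too.

Join these logarithmic derivatives by a smooth convex combination and integrate. This gives a smooth function $\psi$ on $[0,\delta]$ with three properties:
\begin{itemize}
\item it is a constant multiple of $\psi^{\rm e}$ on a neighbourhood of $[0,\delta/2]$;
\item $e^{\ii k^4t}\psi=S_{n_0}$ near $x=\delta$;
\item $\psi\ne0$ and $\Im(\psi'/\psi)<0$ on $[\delta/2,\delta]$.
\end{itemize}
Put $w=\Re(e^{\ii k^4t}\psi)$. The third property shows that $w$ and $w_x$ have no common zero on $\R\times[\delta/2,\delta]$. By periodicity, $|w|+|w_x|$ is bounded below there by a positive constant. Consequently $|w|^3/(w_x^4+Kw^4)\to0$ uniformly as $K\to\infty$. So Lemma \ref{lem:real} applies with a large $K$, and defines $z$ and $a$ on $[\delta/2,\delta]$. On $[0,\delta/2]$ put $z=w$ and $a=0$.

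The even extensions of $z$ and $a$ are smooth, and they are $2\pi$-periodic in $t$ because all time frequencies are integers. For each $t$, the function $w(t,\cdot)$ does not vanish identically on $[\delta/2,\delta]$, and $z$ has the same zeros. This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:neg}]
Put $p(t,x)=z(-t,x)$. Then $p_t=(\sigma p_{xx})_{xx}-a_1p$, and $p$ vanishes on $G_0$ and near $\partial G$. For $h>0$ we restrict $p$ to the mesh. It\^o's formula gives
\begin{equation}\label{eq:inv}
\E\langle y(T),p(T)\rangle=\|y_0\|^2+\E\int_0^T\langle y,e_h\rangle\,dt,\qquad e_h=(\sigma p_{xx})_{xx}-A_hp .
\end{equation}
We have $e_0=0$. For small $h>0$,
\[
e_h=(\partial_x^2-D_h^2)(\sigma p_{xx})+D_h^2\big(\sigma(\partial_x^2-D_h^2)p\big).
\]
Both $p$ and $\sigma p_{xx}$ are smooth. Taylor's formula and summation by parts therefore yield
\[
|\langle y,e_h\rangle|\le Ch^2\big(\|y\|+\|A_h^{1/2}y\|\big).
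\]
The energy estimate for \eqref{eq:sys} reads
\[
\E\int_0^T\big(\|y\|^2+\|A_h^{1/2}y\|^2\big)dt\le C\Big(\|y_0\|^2+\E\int_0^T(\|u\|^2+\|v\|^2)\,dt\Big).
\]
Finally, $\|p(T)\|\le\sup|z|$, and $\|y_0\|\to|z(0,\cdot)|_{L^2(G)}>0$ as $h\to0$. Inserting these bounds in \eqref{eq:inv} and using the Cauchy--Schwarz inequality proves the corollary.
\end{proof}

\end{document}
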